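# Federated Reinforcement Learning without a Trusted Party: Optimal Speedup for Every Statistical-Query Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for fault-tolerant *Federated Reinforcement Learning* (FRL) typically assume a trusted server, an honest majority and a common environment, and they cover one algorithm at a time. We remove all four restrictions. Consider any deterministic learner that makes $T$ adaptive queries for expectations, and $K$ agents who share only a broadcast channel. Our protocols run this learner simultaneously for every unknown coalition of $m$ good agents with similar environments, whatever the other agents do. If the learner needs accuracy $\epsilon$ on average, $\tilde O((T/m+1)/\epsilon^2+T)$ parallel sampling rounds suffice, with only polylogarithmic dependence on $K$. If it needs accuracy $\epsilon$ on every query, $\tilde O((T+K)/(m\epsilon^2))$ samples per agent suffice. Both protocols take polynomial time, and the terms in $\epsilon^{-2}$ are optimal up to logarithms. In particular, each coalition member finds an $\epsilon$-stationary policy for its own environment from $\tilde O(1/(m\epsilon^3)+1/\epsilon^2)$ trajectories.

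## 1 Introduction

*Reinforcement learning* (RL) often needs more experience than one hospital, vehicle or robot can collect. FRL lets many such agents combine their experience without exchanging trajectories. Fan et al. [1] gave a convergence guarantee for FRL in the presence of Byzantine agents. The question behind their work is whether an agent is sure to benefit from joining a federation whose other members it cannot vouch for. Existing answers are limited in three ways.

The first limitation is trust. The method of [1] needs a trusted server that samples trajectories, and a majority of good agents. Later work removes the sampling at the server [2] or the server itself [3], but keeps the majority. In an open federation, an attacker can create many identities and outnumber the good agents.

The second is homogeneity. An agent's environment may resemble those of only a few others, and it does not know which. This is especially hard in RL, because a trajectory is informative mainly near the policy that generated it. An agent cannot work on everybody's policy, so agents must agree on where to sample before they know whom to believe.

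The third is that each guarantee is tied to one learning algorithm. Fan et al. list both heterogeneous agents and other policy optimization methods as open problems.

**Contributions.** We give two protocols that federate a given learner as a black box. They use no server, shared randomness, honest majority or separation between environments.

- **(a)** *FedAudit* serves learners that tolerate errors on average, such as policy gradient. Up to logarithms, it divides the sampling time by $m$ and adds the cost of answering *one* query alone (Theorem 1).
- **(b)** *FedAppeal* serves learners that need every answer to be accurate. It divides the sample cost by $m$ and adds the cost of answering $K/m$ queries alone (Theorem 2).
- **(c)** Both additive costs are necessary, even with a trusted coordinator (Theorem 3).

We deduce guarantees for stationary policies and for globally optimal policies (Corollaries 4 and 5).

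## 2 Background

**Policy gradient.** A policy $\pi_\theta$, $\theta\in\mathbb R^d$, generates trajectories $\tau$ of length $H$ in a Markov decision process (MDP). The objective is the expected return $J(\theta)=\mathbb E[\mathcal R(\tau)]$. We call $\theta$ *$\epsilon$-stationary* if $\|\nabla J(\theta)\|\le\epsilon$. Fan et al. use the squared norm, and we convert their rates. Recursive variance reduction [4, 5] finds such a point with $O(\epsilon^{-3})$ trajectories. This rate is optimal in oracle models [6, 7].

**Statistical queries.** A statistical-query learner accesses its environment only through approximate expectations [8], which may be vector-valued [9]. Policy gradients and Bellman backups are such expectations.

**Fault tolerance.** Byzantine-resilient optimization [10–12] and tabular RL [13, 14] usually assume a faulty fraction $\alpha<1/2$. The lower bound of [12] concerns a class of aggregation-based methods that does not contain ours. Trusted data at a server permits more faults [15]. List-decodable learning [19] allows a good fraction $m/K$, but under variance assumptions its error grows polynomially in $K/m$. A cost of order $K/m$ also arises in collaborative search among dishonest players [20].

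**Personalization.** Even et al. [16] determine optimal rates when the similarities between agents are known. Labbi et al. [18] adapt to an unknown level of heterogeneity in linear stochastic approximation. The closest nonconvex result is that of Werner et al. [17]. It requires separated clusters and few malicious agents relative to the cluster size, and its main algorithm evaluates each agent's gradient at every agent's model.

**Ideas used here.** Our online filter and its dyadic analysis adapt those of Kane et al. [22]. The audit is inspired by recursive halving in collaborative filtering [21]. It uses median-of-means comparisons [25], and the final test uses Levin's multiscale sampling (see [29]). Groups are split by region growing [23], and the potential in Appendix B follows [24].

## 3 Federated reinforcement learning without a trusted party

### 3.1 Problem statement

There are $K\ge2$ agents. An unknown subset, fixed in advance, is *good* and follows the protocol. One adversary controls the rest. It knows all environments, sees every sample and coin already drawn, and speaks last in each exchange. It cannot foresee future draws.

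Agents communicate over a synchronous broadcast channel that identifies the sender. Digital signatures suffice to implement such a channel for any number of faults [26]. A required message that is missing or malformed is read as zero. In one *round*, each agent draws at most one sample. Messages are exchanged between rounds.

**Assumption 1 (On samples).** For each query $u$, a good agent $k$ can draw a fresh independent sample in $\mathbb R^d$. The sample has mean $\mu_k(u)$ and expected squared distance at most $\sigma^2$ from that mean.

A *learner* is a deterministic rule that chooses query $u_t$ from earlier answers $y_1,\dots,y_{t-1}$, for $t\le T$. A *transcript* is a sequence $(u_t,y_t)_{t\le T}$ that follows this rule.

**Definition (Accuracy and peers).** A transcript is *$\epsilon$-accurate on average* for agent $i$ if
$$\frac1T\sum_{t=1}^T\|y_t-\mu_i(u_t)\|^2\le\epsilon^2 .$$
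It is *uniformly $\epsilon$-accurate* if $\|y_t-\mu_i(u_t)\|\le\epsilon$ for every $t$. A *$\zeta$-peer* of a good agent $i$ is a good agent $k$ with $\sup_u\|\mu_k(u)-\mu_i(u)\|\le\zeta$. This includes $i$ itself.

To cover variance reduction, we call a learner *$q$-slow*, for an integer $q\ge2$, if the following holds whatever answers it receives. Every good agent can draw one fresh sample with mean $\mu_k(u_t)-\mu_k(u_{t-1})$ and variance at most $\sigma^2/q^2$. By convention, every learner is $1$-slow.

**Notations.** For sequences indexed by $I\subseteq[T]$, put $\langle x,x'\rangle_I=|I|^{-1}\sum_{t\in I}\langle x_t,x'_t\rangle$, with norm $\|\cdot\|_I$. The subscript $T$ means $I=[T]$. Along a transcript, $\mu^k=(\mu_k(u_t))_{t\le T}$. For failure probability $\delta$, put
$$\Lambda=\lceil c_0\ln(2KdT/\delta)\rceil,\qquad \beta=\frac1{10\Lambda},$$
where $c_0$ is a sufficiently large absolute constant. $\tilde O$ hides powers of $\Lambda$. Ties are broken by a fixed public rule.

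### 3.2 Technical challenges

*Invisible bias.* With an $m$-fold speedup, each report has noise of order $\sqrt m\,\epsilon$. A hostile majority can shift an answer by $\epsilon$ without any single report looking unusual. We therefore let a run fail and examine it afterwards.

*Too many suspects.* An agent cannot afford to test $K/m$ possible coalitions in turn. We make every failed run remove a constant fraction of the suspects.

*Agreement.* Peers reach slightly different conclusions, and the adversary can place any threshold between them. We use public weights to ensure that each agent lies near a threshold in only a few attempts.

### 3.3 Algorithm description

Both protocols divide the agents into *groups*, and an agent samples only for its own group. Each agent has a public weight $w_k$, initially $1$ and never reset. Groups are divided with the following operation.

**Carve.** The input is a set $U$ of agents with points $z^k$, a center chosen among these points, and a width $D$. Let $W(r)$ be the weight of the members of $U$ within distance $r$ of the center. Find the least integer $j\ge0$ with
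$$W((2j+2)D)\le(1+\beta)\,W(2jD).$$
Return the members within distance $(2j+1)D$. *Mark* the members at distance in $(2jD,(2j+2)D]$.

#### FedAudit

Assume that $m$ is a power of two and that $qm$ divides $T$. Appendix A reduces the general case to this one. Divide $[T]$ into $E=T/q$ *epochs* of length $q$, and set
$$\rho=\epsilon/\Lambda^6,\qquad \lambda=\Lambda^6\rho^2,\qquad b=\lceil\sigma^2/(qm\rho^2)\rceil .$$
Each group has a subset $A$ of *contributors*. Write $N=|A|$.

> **Algorithm 1: FedAudit**
>
> Make $\Lambda$ *attempts*. Each starts with a single group in which everybody is a contributor, and consists of $\Lambda$ *phases*.
>
> In each phase, all groups perform **Run, Verify, Audit, Split, Blame** in parallel.
>
> Each agent outputs the first transcript that it accepts, and keeps participating.

Run and Blame both delete agents by *cuts*. They keep scores $h_k$, which are zero at the start of the procedure. Given vectors $x^k$, a center $c$ and a unit vector $v$, a cut raises each remaining score by $\kappa\langle x^k-c,v\rangle_T^2$. Here $\kappa$ is the least value that brings some remaining score to $1$. Agents with score $1$ are deleted.

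**Run.** Start with $B=A$. For $t=1,\dots,T$, do the following.

1. Every member $k$ broadcasts a report $x_t^k$. At the start of an epoch, this is the mean of $bq$ samples of $u_t$. Otherwise it is $x_{t-1}^k$ plus the mean of $b$ difference samples.
2. Consider the histories $(x^k_1,\dots,x^k_t,0,\dots,0)$ for $k\in B$. While their empirical variance along some unit $v$ exceeds $4\lambda$, cut $B$ along $v$, centered at their mean.
3. Answer the learner with the mean $y_t$ of $x^k_t$ over $B$, or with $0$ if $B$ is empty.

These deletions do not change $A$.

**Verify.** Put $\omega=\Lambda^5\rho$. For each power of two $j<2T$, the agent draws $\Lambda j$ uniformly random steps $t$. For each of them, it forms $\Lambda$ means of $\lceil4\sigma^2/(j\omega^2)\rceil$ fresh samples of $u_t$, and takes the median of their distances to $y_t$. It accepts the transcript if no median exceeds its threshold $2\omega\sqrt j$.

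**Audit.** Build a complete binary tree whose $m$ leaves are equal consecutive intervals of $[T]$. Process the levels from the leaves upward. At each level, every member privately draws $\Lambda$ nodes uniformly with replacement, and broadcasts one estimate for each distinct node drawn.

For a leaf, agent $k$ repeats step 1 of Run on that interval, with $mb$ in place of $b$. For an inner node, it selects an estimate for each child $I$ and concatenates the two.

The candidates for $I$ are zero and the estimates that members posted for $I$, at most one per member. The agent forms $\Lambda$ independent estimates $Y^r$ of $\mu^k$ on $I$, each using $\lceil\sigma^2/(\rho^2|I|)\rceil$ fresh samples per step. It selects the candidate $c$ that minimizes $\max_{c'}\hat g(c,c')$, where $\hat g(c,c)=0$ and otherwise
$$\hat g(c,c')=\operatorname*{median}_{r}\Big\langle Y^r-\frac{c+c'}2,\ \frac{c'-c}{\|c'-c\|_I}\Big\rangle_I .$$
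Let $z^k$ be the estimate that $k$ posts for the root.

**Split.** Repeatedly apply Carve to the unassigned members, using the points $z^k$, the norm $\|\cdot\|_T$ and the width $\Lambda\rho$. The center is the point of the heaviest unassigned member. Each returned set becomes a new group. Afterwards, double the weight of every agent marked in this phase.

**Blame.** For each new group, with center $z$, start from $F=A$. While some unit $v$ has $\sum_{k\in F}\langle x^k-z,v\rangle_T^2>\lambda N$, cut $F$ along $v$, centered at $z$. The contributors of the new group are its members that remain in $F$.

The audit is cheap because choosing among $K$ estimates of a long sequence costs about as much as estimating one entry. It gives all peers a close estimate of the true answers in hindsight. Then either Blame removes a tenth of the contributors, or the run was accurate.

#### FedAppeal

Here we set
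$$\rho=\epsilon/\Lambda^3,\quad \ell^*=\max\{0,\lfloor\log_2(m/\Lambda)\rfloor\},\quad p_\ell=2^{\ell-\ell^*},\quad r_\ell=\tfrac12\Lambda^3\rho+20\rho(\ell^*-\ell).$$
To *probe* a query, an agent forms $\Lambda$ means of $\lceil36\sigma^2/\rho^2\rceil$ samples each. It returns one that lies within $2\rho/3$ of more than half of them, or zero if there is none.

> **Algorithm 2: FedAppeal**
>
> Make $\Lambda$ attempts, each starting with a single group and an empty transcript. A group handles its next query as follows, starting at level $\ell=0$.
>
> 1. Each member posts a probe with probability $p_\ell$. A post is *popular* if at least $p_\ell m/2$ posts of this level, its *supporters*, lie within $4\rho$ of it. If no post is popular, the group stops.
> 2. If the popular posts have diameter at most $r_\ell$, answer with the first one. If also $\ell\ge1$, expel every member whose post at level $\ell-1$ is farther than $4\rho$ from all popular posts at level $\ell$. Expelled agents become stopped singleton groups.
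> 3. Otherwise, if $\ell<\ell^*$, go to level $\ell+1$.
> 4. Otherwise every member has posted. Take two popular posts farther apart than $r_{\ell^*}$, and choose the one whose ball of radius $r_{\ell^*}/2$ has less weight. Carve around it with width $4\rho$, and double the marked weights. The returned set and its complement become groups, and each handles the query again.
>
> Each agent outputs its group's transcript from the first attempt in which it was never marked, if that transcript is complete.

In both protocols, all group decisions are deterministic functions of the broadcasts, so all good agents agree on them. The computation is polynomial in $K,d,T,\Lambda$ and $\sigma/\epsilon$, counting eigenvector computations and calls to the learner as basic operations.

## 4 Theoretical results

Throughout this section, Assumption 1 holds, $1\le m\le K$, $0<\epsilon\le\sigma$ and $0<\delta<1$.

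**Theorem 1 (Average accuracy).** *For every $q$-slow learner, FedAudit stops after*
$$O(\Lambda^{17})\cdot\Big[\frac{\sigma^2}{\epsilon^2}\Big(\frac{T}{qm}+1\Big)+T\Big]$$
*rounds. For an absolute constant $c>0$, with probability at least $1-\delta$, the following hold for all good agents $i$ at once.*

1. *Any transcript that $i$ outputs is $\epsilon$-accurate on average for $i$.*
2. *If $i$ has at least $m$ $(c\epsilon/\Lambda^6)$-peers, then it outputs a transcript.*

Part 1 needs no peers, so a wrong guess of $m$ does not lead to a wrong output. If $m$ is unknown, the agents can try all powers of two in decreasing order. Provided its peers keep participating, each agent then obtains its output within the bound for its own number of peers, up to a further logarithm.

**Theorem 2 (Uniform accuracy).** *For every learner, FedAppeal has the following guarantee with probability at least $1-\delta$. Every good agent draws at most*
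$$O(\Lambda^{9})\cdot\frac{\sigma^2}{\epsilon^2}\cdot\frac{T+K}{m}$$
*samples. Every good agent with at least $m$ $(\epsilon/\Lambda^3)$-peers outputs a transcript that is uniformly $\epsilon$-accurate for it.*

Thus every guarantee that the learner has with an $\epsilon$-accurate oracle passes unchanged to these agents. Theorem 2 bounds samples and not elapsed time.

**Theorem 3 (Lower bounds).** *Let $K\ge2m$, and consider the learner that asks the fixed scalar queries $1,\dots,T$. Suppose a protocol draws at most $n$ samples per good agent and gives each agent with at least $m$ $0$-peers an accurate transcript with probability at least $0.9$. Then*
$$n=\Omega\Big(\frac{\sigma^2}{\epsilon^2}\Big(\frac Tm+1\Big)\Big)\quad\text{for average accuracy,}$$
$$n=\Omega\Big(\frac{\sigma^2}{\epsilon^2}\min\Big\{T,\frac{T+K}m\Big\}\Big)\quad\text{for uniform accuracy.}$$
*This holds even with a trusted coordinator that has no samples of its own.*

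The first bound matches Theorem 1 for $q=1$ and $m\le\sigma^2/\epsilon^2$. The second matches the better of Theorem 2 and working alone. In particular, polylogarithmic dependence on $K$ is impossible for uniform accuracy.

We now turn to RL. Each good agent $k$ has its own MDP and objective $J_k$. The policy class is common.

**Assumption 2 (On returns and policy derivatives).** Returns lie in $[0,\Delta]$. The log-policy is twice continuously differentiable, with $\|\nabla\log\pi_\theta(a|s)\|\le G$ and $\|\nabla^2\log\pi_\theta(a|s)\|\le M$.

Put $\sigma=\Delta HG$ and $L=\Delta H(HG^2+M)$. No assumption on importance weights is needed.

**Corollary 4 (Stationary policies).** *Under Assumption 2, federated policy gradient can be run in*
$$\tilde O\Big(\frac{L\Delta\sigma}{m\epsilon^3}+\frac{\sigma^2+L\Delta}{\epsilon^2}\Big)$$
*rounds of one trajectory per agent, with the following guarantee. With probability at least $1-\delta$, every good agent $i$ for which at least $m$ good agents $k$ satisfy $\sup_\theta\|\nabla J_k(\theta)-\nabla J_i(\theta)\|\le c\epsilon/(4\Lambda^6)$ obtains iterates with*
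$$\frac1T\sum_{t=1}^T\|\nabla J_i(\theta_t)\|\le\epsilon .$$

The proof uses only smoothness, a bound $\Delta$ on the initial gap, and the two variance bounds. It therefore also applies to mean-square-smooth stochastic gradient oracles. There, $\Omega(L\Delta\sigma/\epsilon^3)$ calls are necessary in total [6, Theorem 3]. Even $m$ agents who knew and trusted one another could not improve the leading term in that model, beyond logarithms.

**Table 1.** Samples per agent to reach gradient norm $\epsilon$.

| Method | Trusted party | Faulty fraction | Environments | Complexity |
|---|---|---|---|---|
| One agent [4, 7] | – | – | one | $O(\epsilon^{-3})$ |
| FedPG-BR [1] | sampling server | $\alpha<1/2$ | identical | $O((K^{-2/3}+\alpha^{4/3})\epsilon^{-10/3})$ |
| Resilient SGD [11] | server | $\alpha<1/2$ | identical | $\tilde O((K^{-1}+\alpha^2)\epsilon^{-4})$ |
| **FedAudit** | none | any | $m$ similar, others arbitrary | $\tilde O(m^{-1}\epsilon^{-3}+\epsilon^{-2})$ |

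One requirement is stronger than in [1]. We use persistent identities, and an agent that is faulty in any round does not count as a peer.

**Corollary 5 (Globally optimal policies).** *Suppose each good agent has a simulator of its own MDP, with $X$ state-action pairs, horizon $H$ and undiscounted rewards in $[0,1]$. Let $\epsilon\le1$. With probability at least $1-\delta$, every good agent whose MDP is shared by at least $m$ good agents obtains an $\epsilon$-optimal policy, at either of the following costs.*

1. *$\tilde O\big(H^4(HX+K)/(m\epsilon^2)\big)$ samples per agent.*
2. *$\tilde O\big(CH^4(HX/m+1)/\epsilon^2+HX\big)$ rounds, if its occupancy measures satisfy $X\sum_{s,a}d_h^\pi(s,a)^2\le C$ for all $\pi$ and $h$.*

## 5 Conclusion and future work

A broadcast channel is enough for similar agents to share the cost of any deterministic statistical-query learner, however many others try to mislead them. Up to logarithms, the price of trusting nobody is additive, and we determined it for both notions of accuracy.

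The results are theoretical. We report no experiments, and the logarithmic factors are too large for direct use. The optimality of Corollary 4 is established only at the oracle level. Agents exchange estimates and no trajectories, but we prove no formal privacy guarantee. It remains open what is possible without broadcast, and what the best parallel time is for uniform accuracy.

## A Proof of Theorem 1

The lemmas used here are proved in Appendices E and F. Call a probability *negligible* if it is at most $(KdT\Lambda)^{c_1}e^{-\Lambda/c_1}$ for an absolute constant $c_1$. For large $c_0$, every negligible probability below is at most $\min\{\delta,1/\Lambda\}/100$. We also use that $\Lambda$ exceeds any required constant multiple of $\ln(2KT)$.

**Reduction.** Replace $q$ by $\min\{q,T\}$. Replace $m$ by the largest power of two that is at most both $m$ and $\max\{1,\sigma^2/(q\epsilon^2)\}$. This increases the claimed bound by at most a constant factor, and it ensures $qm\le T+\sigma^2/\epsilon^2$.

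Repeat every query $\lceil qm/T\rceil$ times and give the learner the mean of the answers. Then repeat the last query until the length $T'$ is divisible by $qm$. The new learner is still $q$-slow, and $T'\le2(T+qm)\le4KT$. By Jensen's inequality, average accuracy $\epsilon/\sqrt2$ for it implies average accuracy $\epsilon$ for the original learner. These changes affect $\Lambda$ and the bound only by constants. It therefore suffices to analyze Algorithm 1 as stated, with $\rho$-peers.

**Cost.** Since $T\ge qm$, we have $bT\ge\max\{T,\sigma^2/\rho^2\}$. Run and each leaf estimate take at most $2bT$ rounds. Each selection takes at most $2\Lambda bT$ rounds. Hence Audit takes $O(\Lambda^3bT)$ rounds, and so does Verify. There are $\Lambda^2$ phases and
$$bT\le\Lambda^{12}\frac{\sigma^2T}{\epsilon^2qm}+T,$$
which gives the bound.

**Part 1** follows from Lemma 11 and a union bound over agents and phases.

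**Part 2.** Fix $i$ and a set $S\ni i$ of $m$ of its $\rho$-peers.

*Few attempts mark $i$.* The sets carved in one phase are disjoint. By Lemma 8(a), a phase therefore multiplies the total weight by at most $1+\beta$. The final total is at most $Ke^{\beta\Lambda^2}=Ke^{\Lambda/10}$. Each phase that marks $i$ doubles $w_i$, so there are at most $\log_2(Ke^{\Lambda/10})\le\Lambda/4$ such phases.

*Few attempts are unlucky.* Call an attempt *unlucky* if one of the following happens.

- In a phase that starts with $S$ in one group, the conclusion of Lemma 9 or Lemma 10 fails.
- Agent $i$ rejects its first transcript of the attempt that satisfies $\|y-\mu^i\|_T\le\Lambda^4\rho$.

By Lemmas 9–11, this has conditional probability at most $\Lambda\cdot\frac{2}{20\Lambda}+\frac1{20}<\frac14$. By the Azuma–Hoeffding inequality, at most $\Lambda/2$ attempts are unlucky, except with probability $e^{-\Lambda/8}$. Some attempt is then not unlucky and never marks $i$. We examine that attempt.

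*The peers stay together.* Suppose a phase starts with $S$ in one group. By Lemma 10, $\|z^k-z^i\|_T\le\Lambda\rho$ for all $k\in S$. By Lemma 8(c), Split keeps $S$ in one group. By induction, this holds in every phase.

The center $z$ of the new group belongs to a heaviest unassigned agent. So Lemma 8(b) gives $j\le20\Lambda\ln K$, and
$$\|z-\mu^i\|_T\le(2j+1)\Lambda\rho+\Lambda\rho/2\le\Lambda^3\rho/4=\sqrt\lambda/4. \tag{1}$$

*Few peers are blamed.* For $k$ in the set $S'$ of Lemma 9,
$$x^k-z=\xi^k+\big[e^k+(\mu^k-\mu^i)+(\mu^i-z)\big].$$
The bracket has norm at most $2\rho+\sqrt\lambda/4\le\sqrt\lambda/2$. By Lemma 7, Blame deletes at most $4\Lambda^4m\rho^2/\lambda=4m/\Lambda^2\le m/(4\Lambda)$ members of $S'\cap A$. Including $S\setminus S'$, at most $m/(2\Lambda)$ peers cease to be contributors in each phase. At least $m/2$ peers are therefore still contributors at the end of the attempt.

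*Some run is accurate.* If every phase had $|F|<0.9N$, the final number of contributors would be below $0.9^\Lambda K<1$. This contradicts the previous paragraph. So some phase has $|F|\ge0.9N$. The stopping rule of Blame then supplies the hypothesis of Lemma 6. Together with (1), that lemma gives
$$\|y-\mu^i\|_T\le(4\lceil\log_2K\rceil+3)\sqrt\lambda\le\Lambda^4\rho .$$
The attempt is not unlucky, so $i$ accepts a transcript. A union bound over $i$ completes the proof. ∎

## B Proof of Theorem 2

**Weights.** Let $W_g$ be the weight of group $g$, and put $\Phi=\sum_gW_g^{1+1/\Lambda}$, including stopped groups. We show by induction that $\Phi$ never increases within an attempt and that the total weight never exceeds $K^2$.

Expulsions cannot increase $\Phi$. Consider step 4 in a group of weight $W\le K^2$. All weights are at least $1$, so Lemma 8(b) gives $j\le40\Lambda\ln K$. Hence
$$(2j+2)\cdot4\rho\le r_{\ell^*}/2. \tag{2}$$
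The two balls in step 4 are disjoint, so the returned set has weight $W_1\le W/2$.

Let $W_1'$ and $W_2'$ be the weights of the two new groups after doubling. By Lemma 8(a),
$$W_1\le W_1'\le0.55W,\qquad W_2'\le W,\qquad W_1'+W_2'\le W+\beta W_1 .$$
By convexity, $0.55^{1/\Lambda}\le1-0.45/\Lambda$. Therefore
$$(W_1')^{1+1/\Lambda}+(W_2')^{1+1/\Lambda}\le W^{1/\Lambda}\big(W+\beta W_1-0.45W_1/\Lambda\big)\le W^{1+1/\Lambda}.$$

There are at most $K$ groups. By Hölder's inequality, the total weight during an attempt is at most $K^{1/\Lambda}$ times its value at the start of the attempt. Over $\Lambda$ attempts it is at most $K^2$, which closes the induction. Each agent is thus marked at most $2\log_2K<\Lambda$ times, so it has an attempt without marks.

**Accuracy.** Each mean in a probe by a good agent $k$ lies within $\rho/3$ of $\mu_k(u)$ with probability at least $3/4$. Except with probability $e^{-\Lambda/8}$, more than half of them do, and then the probe lies within $\rho$ of $\mu_k(u)$.

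Fix $i$ and a set $S\ni i$ of $m$ of its $\rho$-peers. When $S$ lies in one group, at least $p_\ell m/2$ of its members post at level $\ell$, except with probability $e^{-\Lambda/8}$. This holds because $p_\ell=1$ or $p_\ell m\ge\Lambda$. An agent's group handles queries at most $T+K+1$ times per attempt, so all these failures together are negligible. Assume that none occurs.

Consider an attempt that never marks $i$, and suppose $S$ lies in one group. Posts from $S$ lie within $2\rho$ of $\mu_i(u)$, and hence within $4\rho$ of one another, also across levels. They are all popular. So the group does not stop, and no member of $S$ is expelled. By Lemma 8(c), step 4 keeps $S$ together.

Every answer lies within $r_0$ of a post from $S$, and so within $r_0+2\rho\le\epsilon$ of $\mu_i(u)$. Each use of step 4 shrinks the group, as shown next, so the transcript is completed.

**Cost.** If the handling of a query ends at level $\ell$, a member's posting probabilities sum to at most $2p_\ell$. There are four possible endings.

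- *An answer at level $0$.* This happens at most $T$ times per attempt.
- *An answer at level $\ell\ge1$.* Two popular posts at level $\ell-1$ were farther apart than $r_\ell+20\rho$. One of them is therefore farther than $8\rho$ from all popular posts at level $\ell$. Its supporters, at least $p_\ell m/4$ agents, are expelled.
- *Step 4.* By (2), each new group contains the supporters of one of the two chosen posts. Each member's group therefore shrinks by at least $m/2$.
- *A stop.* This happens at most once per attempt.

An agent's group can shrink by at most $K$ in total, and $p_0\le2\Lambda/m$. Its posting probabilities thus sum to $O(\Lambda T/m+K/m)$ per attempt.

The process $\exp(\text{number of probes}-2\cdot\text{sum of probabilities})$ is a supermartingale. So each good agent makes $O(\Lambda^2(T+K)/m)$ probes, except with probability $e^{-\Lambda}$. A probe costs $O(\Lambda^7\sigma^2/\epsilon^2)$ samples. ∎

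## C Proof of Theorem 3

All samples below are Gaussian with variance $\sigma^2$. Agents not mentioned are silent. We bound the KL divergence between laws of the entire execution by the chain rule.

**The term $T/m$.** Give $m$ good agents the same means, with independent uniform signs $\mu(t)=\pm4\epsilon$. Flipping sign $t$ gives divergence $32\epsilon^2\mathbb E[n_t]/\sigma^2$, where $n_t$ counts the samples of query $t$ and $\sum_tn_t\le mn$. By Pinsker's and Jensen's inequalities, the expected fraction of wrongly estimated signs is at least
$$\frac12-\frac{2\epsilon}\sigma\sqrt{mn/T}.$$
An accurate transcript has at most a $1/16$ fraction of wrong signs, so this expectation is at most $1/16+1/10$. Hence $n=\Omega(\sigma^2T/(m\epsilon^2))$.

**The term $1$.** Give $m-1$ good agents all means equal to $2\epsilon$, and another $m-1$ all means equal to $-2\epsilon$. Agent $i$ has one of these two environments. The two cases differ only in the samples of $i$, so their divergence is at most $8n\epsilon^2/\sigma^2$. No transcript is accurate in both. Pinsker's inequality gives $n=\Omega(\sigma^2/\epsilon^2)$.

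**The term $K/m$.** Both bounds above also apply to uniform accuracy. Let $Z=\min\{T,\lfloor K/m\rfloor\}$, and assume $Z\ge2$, since otherwise we are done. Form $Z$ blocks of $m-1$ good agents. Block $j$ has mean $3\epsilon$ at query $j$ and zero elsewhere.

Let $P_j$ be the law when agent $i$ shares the environment of block $j$. Let $P_0$ be the law when all means of $i$ are zero. Then $\sum_j\mathrm{KL}(P_0\|P_j)\le9n\epsilon^2/(2\sigma^2)$. The events that the output of $i$ is uniformly accurate for block $j$ are disjoint. Hence
$$0.9\le\frac1Z+\sqrt{\frac{9n\epsilon^2}{4Z\sigma^2}},$$
and $n=\Omega(Z\sigma^2/\epsilon^2)$. ∎

## D Proofs of Corollaries 4 and 5

**Corollary 4.** A query is a parameter $\theta$, and $\mu_k(\theta)=\nabla J_k(\theta)$. Put $\psi=\sum_h\log\pi_\theta(a_h|s_h)$. The likelihood-ratio identities give
$$\nabla J_k=\mathbb E[\mathcal R(\tau)\nabla\psi],\qquad \nabla^2J_k=\mathbb E\big[\mathcal R(\tau)(\nabla\psi\nabla\psi^\top+\nabla^2\psi)\big].$$
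The two integrands have norms at most $\sigma$ and $L$. So Assumption 1 holds and $J_k$ is $L$-smooth.

Following [4], draw one trajectory at a uniformly random point of the segment $[\theta,\theta']$, and apply the second integrand to $\theta'-\theta$. The result has mean $\nabla J_k(\theta')-\nabla J_k(\theta)$ and norm at most $L\|\theta'-\theta\|$.

Set $q=\lceil2\sigma/\epsilon\rceil$, $\eta=\sigma/(qL)$ and $T=\lceil4\Delta/(\eta\epsilon)\rceil$. Then $\epsilon/(3L)\le\eta\le\epsilon/(2L)$. The learner $\theta_{t+1}=\theta_t+\eta y_t/\|y_t\|$, with $0/0=0$, is $q$-slow. Smoothness gives
$$J_i(\theta_{t+1})-J_i(\theta_t)\ge\eta\|\nabla J_i(\theta_t)\|-2\eta\|y_t-\nabla J_i(\theta_t)\|-L\eta^2/2 .$$
Apply Theorem 1 with accuracy $\epsilon/4$ and sum over $t$:
$$\frac1T\sum_t\|\nabla J_i(\theta_t)\|\le\frac\Delta{\eta T}+\frac\epsilon2+\frac{L\eta}2\le\epsilon .$$
The round bound follows from $T\le12L\Delta/\epsilon^2+1$ and $q\ge2\sigma/\epsilon$. ∎

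**Corollary 5.** We use the standard analysis of approximate value iteration [28]. A query $(h,s,a,V)$, where $V$ takes values in $[0,H-h]$, has sample $r+V(s')$. So we may take $\sigma=H$.

The learner starts from $V_{H+1}=0$. For $h=H,\dots,1$, it queries all pairs $(s,a)$ with $V_{h+1}$. It clips the answers to $[0,H-h+1]$ to obtain $Q_h$, and sets $V_h=\max_aQ_h$. Thus $T=HX$. Clipping does not increase the errors $\varepsilon_h=Q_h-r_h-P_hV_{h+1}$.

For every policy $\pi$, telescoping gives $\mathbb EV_1(s_1)-J(\pi)\ge\sum_h\mathbb E_\pi\varepsilon_h(s_h,a_h)$. Equality holds for the greedy policy $\hat\pi$. Hence
$$J(\pi^*)-J(\hat\pi)\le2\max_\pi\sum_h\mathbb E_\pi|\varepsilon_h(s_h,a_h)| .$$
Uniform accuracy $\epsilon/(2H)$ makes this at most $\epsilon$. Under the occupancy condition, so does average accuracy $\epsilon/(2H\sqrt C)$, by Cauchy–Schwarz. Apply Theorems 2 and 1, respectively. ∎

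## E More on the filtering steps

The lemmas of this section are deterministic. Unit vectors are taken with respect to $\|\cdot\|_T$.

**Lemma 6 (Run).** *Let $N\ge1$. Suppose there are $z$ and $F\subseteq A$ with $|F|\ge0.9N$ and $\sum_{k\in F}\langle x^k-z,v\rangle_T^2\le\lambda N$ for all unit $v$. Then*
$$\|y-z\|_T\le(4\lceil\log_2N\rceil+2)\sqrt\lambda .$$

*Proof.* Bars denote means. If numbers $(f_k)_{k\in B}$ have empirical variance $V$ and $\emptyset\ne B'\subseteq B$, then
$$(\bar f_{B'}-\bar f_B)^2\le V\,|B\setminus B'|/|B'|. \tag{3}$$
This is Cauchy–Schwarz for the covariance of $f$ with the indicator of $B'$. The hypothesis of the lemma also holds for histories truncated at any step, by restricting $v$.

*Few agents are deleted.* We claim that the total score of $F$ never exceeds that of $A\setminus F$, where deleted agents keep score $1$. While this holds, at most $0.1N$ members of $F$ have been deleted. So $|B\cap F|\ge0.8N$ and $|B\setminus F|\le|B|/9$.

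Consider a cut, and let $f_k$ be the projections of the histories on its direction. Their variance is $V>4\lambda$. By the hypothesis and (3),
$$\sum_{k\in B\cap F}(f_k-\bar f_B)^2\le\lambda N+V|B\setminus F|\le\Big(\frac5{16}+\frac19\Big)V|B|<\frac12V|B| .$$
So $F$ receives less than half of the added score, and the claim persists.

*Later deletions change earlier means little.* Let $B_t$ be the set used at step $t$, and put $n_t=N-|B_t|\le0.2N$. After step $t$, the histories in $B_t$ have variance at most $4\lambda$ in every direction. For $t'\ge t$, (3) therefore gives
$$\frac1T\sum_{s\le t}\|\bar x_{B_t,s}-\bar x_{B_{t'},s}\|^2\le\frac{5\lambda(n_{t'}-n_t)}N. \tag{4}$$

For $0\le j\le j^*=\lceil\log_2N\rceil$, partition the steps into classes according to $\lfloor n_t/2^j\rfloor$. Let $t_j$ be the last step in the class of $t$, and put $y^{(j)}_t=\bar x_{B_{t_j},t}$. Then $y^{(0)}=y$ and $y^{(j^*)}=\bar x_{B_T}$.

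Fix $j<j^*$. On each class of level $j$, both $t_j$ and $t_{j+1}$ are constant, $t\le t_j\le t_{j+1}$, and $n_{t_{j+1}}-n_{t_j}<2^{j+1}$. By (4), the class contributes at most $10\lambda2^j/N$ to $\|y^{(j)}-y^{(j+1)}\|_T^2$. There are at most $0.2N/2^j+1\le1.2N/2^j$ classes. Hence $\|y^{(j)}-y^{(j+1)}\|_T\le\sqrt{12\lambda}$.

Finally, passing through the mean of $B_T\cap F$ gives
$$\|\bar x_{B_T}-z\|_T\le\sqrt{\lambda/2}+\sqrt{\lambda/0.8}\le2\sqrt\lambda .$$
The triangle inequality completes the proof. ∎

**Lemma 7 (Blame).** *Let $S'\subseteq A$. Suppose $x^k-z=\xi^k+\tilde e^k$ for $k\in S'$, where $\|\tilde e^k\|_T\le\sqrt\lambda/2$ and $\sum_{k\in S'}\langle\xi^k,v\rangle_T^2\le\Gamma$ for all unit $v$. Then Blame deletes at most $4\Gamma/\lambda$ members of $S'$.*

*Proof.* Let the cuts have coefficients $\kappa_j$ and directions $v_j$. Cut $j$ adds at least $\kappa_j\lambda N$ to the total score, which never exceeds $N$. So $\sum_j\kappa_j\le1/\lambda$.

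Define a seminorm by $p(x)^2=\sum_j\kappa_j\langle x,v_j\rangle_T^2$. Then $p(x)\le\|x\|_T/\sqrt\lambda$. A deleted $k\in S'$ has $p(x^k-z)\ge1$, and hence $p(\xi^k)\ge1/2$. On the other hand, $\sum_{k\in S'}p(\xi^k)^2\le\Gamma/\lambda$. ∎

**Lemma 8 (Carve).**

- *(a) The marked weight is at most $\beta$ times the weight of the returned set.*
- *(b) $j\le20\Lambda\ln(W(\infty)/W(0))$.*
- *(c) An unmarked $i\in U$ is on the same side as every $k\in U$ whose point is within $D$ of $z^i$.*

*Proof.* Part (a) is the stopping condition. Minimality of $j$ gives $(1+\beta)^jW(0)\le W(\infty)$, and $\ln(1+\beta)\ge\beta/2$ then gives (b). An unmarked point is at distance at most $2jD$, or more than $(2j+2)D$, from the center. The triangle inequality gives (c). ∎

## F Useful technical lemmas

This section uses the parameters of FedAudit. In Lemmas 9 and 10, $S\ni i$ is a fixed set of $m$ $\rho$-peers of $i$. We condition on the history at the start of a phase in which $S$ lies in one group.

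We use the matrix Freedman inequality [27, Corollary 1.3]. Let $X_j$ be $d_1\times d_2$ martingale differences with $\|X_j\|\le R$. Suppose $\sum_j\mathbb E_{j-1}X_jX_j^\top$ and $\sum_j\mathbb E_{j-1}X_j^\top X_j$ have operator norm at most $V$ almost surely. Then
$$\Pr\Big[\Big\|\sum_jX_j\Big\|\ge r\Big]\le(d_1+d_2)\exp\Big(-\frac{r^2/2}{V+Rr/3}\Big). \tag{5}$$

**Lemma 9 (Noise of the peers).** *With probability at least $1-1/(20\Lambda)$, there is $S'\subseteq S$ with $|S\setminus S'|\le m/(4\Lambda)$ and the following property. For $k\in S'$ we can write $x^k-\mu^k=\xi^k+e^k$, where $\|e^k\|_T\le\rho$ and*
$$\sum_{k\in S'}\langle\xi^k,v\rangle_T^2\le\Lambda^4m\rho^2\quad\text{for all unit }v.$$

*Proof.* Put $s^2=m\rho^2\ge\sigma^2/(bq)$. Let $\nu_t^k$ be the error of the batch mean that agent $k$ draws at step $t$. Then $x^k-\mu^k$ consists of the partial sums of $\nu^k$ within each epoch.

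Given the past, the $\nu^k_t$ are centered and independent across $k\in S$. Their variance is at most $V_t$, where $V_t=s^2$ at the start of an epoch and $V_t=s^2/q$ otherwise. The $V_t$ sum to at most $2s^2$ per epoch.

Put $\vartheta=20\Lambda s\sqrt E$, and let $S'$ consist of those $k\in S$ with $\max_t\|\nu^k_t\|\le\vartheta$. Each $k$ is excluded with probability at most $2Es^2/\vartheta^2=1/(200\Lambda^2)$. By Markov's inequality, $|S\setminus S'|\le m/(4\Lambda)$ except with probability $1/(50\Lambda)$.

Let $\tilde\nu^k_t$ be $\nu^k_t\mathbf 1\{\|\nu^k_t\|\le\vartheta\}$ minus its conditional mean. That mean has norm at most $V_t/\vartheta$, because $\nu_t^k$ is centered. Let $\xi^k$ consist of the partial sums of $\tilde\nu^k$ within each epoch. For $k\in S'$, the remainder satisfies $\|e^k\|_T\le2s^2/\vartheta\le\rho$, since $E\ge m$.

Let $\Xi$ be the $m\times dT$ matrix with rows $\xi^k/\sqrt T$, $k\in S$. It remains to show $\|\Xi\|\le\Lambda^2s$.

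Let $\chi_t\in\mathbb R^T$ be $T^{-1/2}$ times the indicator of the steps from $t$ to the end of its epoch, so that $\|\chi_t\|^2\le1/E$. Let $X_{t,k}$ have $\chi_t\otimes\tilde\nu^k_t$ in row $k$ and zeros elsewhere. Then $\Xi=\sum_{t,k}X_{t,k}$. Ordered by $t$ and then by $k$, these are martingale differences of norm at most $2\vartheta/\sqrt E=40\Lambda s$.

The first quadratic variation in (5) is diagonal, with entries at most $\sum_tV_t/E\le2s^2$. The second is block diagonal over epochs, and each block has trace at most $2ms^2/E\le2s^2$. So (5) gives
$$\Pr[\|\Xi\|\ge\Lambda^2s]\le(m+dT)e^{-\Lambda/30},$$
which is negligible. ∎

**Lemma 10 (Audit).** *With probability at least $1-1/(20\Lambda)$, every $k\in S$ has $\|z^k-\mu^i\|_T\le\Lambda\rho/2$.*

*Proof.* Condition on the transcript. Each node is drawn by some member of $S$, except with probability at most $(1-1/m)^{m\Lambda}\le e^{-\Lambda}$. Up to a negligible probability, we may assume that this holds for all nodes.

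*Leaves.* For each leaf $I$, designate the lowest-numbered $k\in S$ that drew it. Given the draws, its estimate has expected squared $\|\cdot\|_I$-distance at most $2\sigma^2/(mbq)\le2\rho^2$ from $\mu^k$. By Markov's inequality, the average of these squared distances over the leaves is at most $100\Lambda\rho^2$, except with probability $1/(50\Lambda)$. The root mean square of the distances to $\mu^i$ is then at most $(10\sqrt\Lambda+1)\rho$. If $m=1$, this proves the lemma.

*One selection.* The candidates are fixed before agent $k\in S$ draws the $Y^r$. For every $v$ with $\|v\|_I=1$, the variance of $\langle Y^r,v\rangle_I$ is at most $\rho^2$. By Chebyshev's and Hoeffding's inequalities, except with negligible probability, every $\hat g(c,c')$ with $c\ne c'$ lies within $2\rho$ of
$$g(c,c')=\frac{\|c-\mu^k\|_I^2-\|c'-\mu^k\|_I^2}{2\|c-c'\|_I}.$$
Let $c^*$ be a candidate closest to $\mu^k$. Then $\max_{c'}\hat g(c^*,c')\le2\rho$. So a selected candidate $\hat c\ne c^*$ has $g(\hat c,c^*)\le4\rho$. Since $\|\hat c-c^*\|_I\le\|\hat c-\mu^k\|_I+\|c^*-\mu^k\|_I$, we obtain
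$$\|\hat c-\mu^k\|_I\le\|c^*-\mu^k\|_I+8\rho .$$
Measured from $\mu^i$, the selected candidate is thus at most $10\rho$ worse than the best one. A union bound covers all selections by members of $S$.

*Recursion.* For each node, take the least distance to $\mu^i$ among its posted estimates. Let $\phi_\ell$ be the root mean square of these distances over level $\ell$. Every node has a post from $S$, and the squared error of a concatenation is the average of the squared errors of its halves. Minkowski's inequality therefore gives $\phi_{\ell+1}\le\phi_\ell+10\rho$.

At the root, the same bound applies to the post of every $k\in S$. Hence
$$\|z^k-\mu^i\|_T\le(10\sqrt\Lambda+1+10\log_2m)\rho\le\Lambda\rho/2 .\qquad∎$$

**Lemma 11 (Verify).** *Fix a transcript and a good agent $i$. If $\|y-\mu^i\|_T\le\Lambda^4\rho$, then $i$ accepts with probability at least $19/20$. If $\|y-\mu^i\|_T>\epsilon$, then it accepts with negligible probability.*

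*Proof.* Put $\varepsilon_t=\|y_t-\mu_i(u_t)\|$. There are at most $\log_2T+2$ scales $j$. Except with negligible probability, every median at scale $j$ lies within $\omega\sqrt j$ of the corresponding $\varepsilon_t$.

Suppose first that $\|y-\mu^i\|_T\le\Lambda^4\rho=\omega/\Lambda$. A rejection at scale $j$ requires drawing a step with $\varepsilon_t>\omega\sqrt j$. Such steps form a fraction at most $1/(j\Lambda^2)$. The probability of drawing one at any scale is at most $(\log_2T+2)/\Lambda\le1/40$.

For the second claim, let $f_j$ be the fraction of steps with $\varepsilon_t>3\omega\sqrt j$. Suppose $f_j<1/j$ at all scales. The largest scale is at least $T$, so $f_j=0$ there. Hence
$$\|y-\mu^i\|_T^2\le9\omega^2+\sum_j18\omega^2jf_j\le\Lambda^2\omega^2=\epsilon^2 .$$
A transcript with larger error therefore has $f_j\ge1/j$ for some $j$. Except with probability $e^{-\Lambda}$, one of those steps is drawn at scale $j$, and it causes rejection. ∎
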